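# Semi-Global Practical Stability and Safety of Safe Extremum Seeking: A Direct Proof with a Corrected Estimator Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of semi-global practical stability and practical safety for the safe extremum seeking (ES) algorithm of Williams, Krstić and Scheinker. The hypotheses are theirs: static maps with locally Lipschitz gradients, one regular constraint, a unique constrained critical point, and either compact superlevel sets of the barrier or an angle and a growth condition. The proof constructs no Lyapunov function and uses no averaging or singular perturbation theorem. The parameter bound and the safety bound are obtained in full, with the explicit gain condition $k\le a^2$, where $a$ is the dither amplitude. The accompanying estimator bound is false as originally quantified, because its transient can grow like $\omega_f/a$, where $\omega_f$ is the filter bandwidth. We prove it with this factor included, which gives the original form when $\omega_f\le a$.

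## I. Introduction

This paper concerns the safe ES algorithm of [12]. From measurements of an unknown objective $J$ and an unknown barrier function $h$, the algorithm seeks a solution of

$$\min_\theta J(\theta)\quad\text{subject to}\quad h(\theta)\ge0, \tag{1}$$

and nearly respects the constraint along the way. Its update law is the quadratic program safety filter of [2], applied to estimated gradients. The main results of [12] are semi-global practical asymptotic (SPA) stability (Theorem 5 there) and practical safety (Theorem 6 there).

The argument in [12] has several layers. A nonsmooth Lyapunov function for the exact dynamics is examined region by region, with one region worked out. A perturbation lemma is stated. Average, boundary layer and reduced systems are formed, and stability is transferred back by a theorem of [8], which rests on two lemmas of [9]. Safety then needs a separate treatment of the initial transient.

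Later work has a similar structure. The journal version [13] uses nonsmooth analysis (our knowledge of it comes from its abstract and the account in [11]). The multi-constraint extension [11] treats compact constraint sets with a penalty function, set-valued Lie derivatives and a nonsmooth invariance principle, and again appeals to [8]. The general theorem of [6] dispenses with singular perturbations, but it relies on averaging theory and takes global stability of the model-based system as a hypothesis.

The proof given here has three steps.

1. The limit set of a ball under the exact flow is identified by looking at two points, where $h$ is smallest and where $J$ is largest.
2. One change of variables solves the filter equations up to a small remainder.
3. The parameter then follows the exact flow with a disturbance of small integral. Gronwall's inequality gives stability, and an integrating factor gives safety.

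Beyond Taylor's formula and Gronwall's inequality, we use only existence, uniqueness, continuation and continuous dependence for differential equations.

We work under the assumptions of [12], restated in Section III. The parameter and safety bounds are proved with the quantifiers of [12]. The estimator bound of [12, Theorem 5] cannot be proved that way, since it is false (Proposition 7). We prove it with the necessary extra factor, and give two conditions under which its printed form holds.

Several ingredients come from earlier work. The exact dynamics are the safe gradient flow of [1], and Proposition 2 is known from [1], [12]. The use of the angle condition to control a quadratic term is adapted from [12]. Limit sets of bounded sets are a classical tool [3]. Our change of variables is the near-identity transformation underlying averaging [4, Ch. 10]; see [5] for a direct transformation approach to another ES scheme. Restarting a finite-time comparison is a standard device [7], [10].

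**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ about the origin, and $[y]_+=\max\{y,0\}$. A continuous function $\beta(r,s)$ on $[0,\infty)^2$ is of class $\mathcal{KL}$ if it vanishes at $r=0$, increases strictly in $r$, and decreases strictly to zero in $s$ for $r>0$. A term $O(y)$ has norm at most a constant times $y$. The constant may depend on $J,h,c$, the dither frequencies, and the numbers $R,\Delta,M^+$ below. It never depends on $a,\omega_f,k,t_0,t$ or the particular solution.

## II. The Algorithm

Let $u(t)=[\sin\omega_1t,\dots,\sin\omega_nt]^T$, $S=au$ and $M=(2/a)u$. The maps are measured at $\theta=\hat\theta+S(t)$. With estimator state $\xi=(G_J,\eta_J,G_h,\eta_h)\in\mathbb R^{2n+2}$, the algorithm of [12] is

$$\dot{\hat\theta}=k\omega_fF_0(\xi), \tag{2}$$

$$\dot G_\phi=-\omega_f\big(G_\phi-(\phi(\theta)-\eta_\phi)M(t)\big), \tag{3}$$

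$$\dot\eta_\phi=-\omega_f\big(\eta_\phi-\phi(\theta)\big), \tag{4}$$

for $\phi\in\{J,h\}$, where

$$F_0(\xi)=-G_J+\min\{\|G_h\|^{-2},M^+\}\,[G_J^TG_h-c\eta_h]_+\,G_h. \tag{5}$$

The minimum equals $M^+$ when $G_h=0$. The state $\xi$ is meant to estimate $D(\hat\theta)$, where

$$D=(\nabla J,\ J,\ \nabla h,\ h).$$

## III. Assumptions

Put $\mathcal C=\{h\ge0\}$, $\mathcal C_\rho=\{h\ge\rho\}$ and $\Sigma_\rho=\{\rho\le h\le0\}$. By a *level* $\rho$ we mean zero or a negative value of $h$. Zero always counts as a level, so that Assumption 6 is never vacuous.

**Assumption 1** (Objective). $J:\mathbb R^n\to\mathbb R$ has a locally Lipschitz gradient and a unique minimizer $\theta_c^*$ on $\mathcal C$. At no other point of $\mathcal C$ does $\nabla J$ vanish.

**Assumption 2** (Barrier). $h:\mathbb R^n\to\mathbb R$ has a locally Lipschitz gradient, and $\mathcal C\neq\emptyset$. For each level $\rho$ there is $L>0$ with $\|\nabla h\|>L$ on $\Sigma_\rho$.

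**Assumption 3** (Optimizer). No point other than $\theta_c^*$ satisfies both $h=0$ and $\nabla h^T\nabla J=\|\nabla h\|\|\nabla J\|$.

**Assumption 4** (Angle). For each level $\rho$ there are $r^*>0$ and $f^*\in[0,1)$ such that $\nabla J^T\nabla h\le f^*\|\nabla J\|\|\nabla h\|$ at all points of $\Sigma_\rho$ at distance at least $r^*$ from $\theta_c^*$.

**Assumption 5** (Growth). The function $[-h]_++[J-J(\theta_c^*)]_+$ is positive definite about $\theta_c^*$ and radially unbounded.

**Assumption 6** (Compact Levels). $\mathcal C_\rho$ is compact for each level $\rho$.

**Assumption 7** (Constants). The numbers $a,k,c,\omega_f,M^+,\omega_i$ are positive. The $\omega_i$ are distinct, have rational ratios, and satisfy $\omega_i+\omega_j\ne\omega_l$ for distinct $i,j,l$.

The *standing assumptions* are 1–3 and 7, together with either 4–5 or 6. They are in force throughout. In Assumption 4 we allow $r^*$ and $f^*$ to depend on $\rho$, which is slightly more general than [12].

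We translate coordinates so that $\theta_c^*=0$. The parameter error $\tilde\theta=\hat\theta-\theta_c^*$ is then $\hat\theta$ itself, and in proofs we call it $x$.

## IV. Global Convergence of the Exact Flow

With exact measurements and gradients, the update law becomes

$$\frac{dx}{ds}=F(x):=-\nabla J+\lambda\nabla h,\qquad \lambda:=\frac{[\nabla J^T\nabla h-ch]_+}{\|\nabla h\|^2}. \tag{6}$$

Where $\nabla h=0$, Assumption 2 gives $h>0$. The numerator of $\lambda$ then vanishes, and we set $\lambda=0$. We first compare $F$ with $F_0$, allowing estimation errors of any size.

**Lemma 1.** *The functions $F_0$, $F$ and $\lambda$ are locally Lipschitz, and*

$$\|F_0(\xi)\|\le2\|G_J\|+c\sqrt{M^+}\,|\eta_h|. \tag{7}$$

*For each $R>0$ there is $M_0>0$ such that every $M^+\ge M_0$ admits a constant $\ell$ with*

$$\|F_0(\xi)-F(x)\|\le\ell\,\|\xi-D(x)\|\qquad\text{for all }x\in B_R\text{ and all }\xi. \tag{8}$$

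*Proof.* The minimum in (5) is $m=1/\max\{\|G_h\|^2,1/M^+\}$, so $F_0$ is locally Lipschitz. The bounds $m\|G_h\|^2\le1$ and $m\|G_h\|\le\sqrt{M^+}$ give (7).

The set $\{x\in B_R:\nabla J^T\nabla h\ge ch\}$ is compact and contains no zero of $\nabla h$. Let $M_0$ bound $\|\nabla h\|^{-2}$ on it. For $M^+\ge M_0$ we then have, on all of $B_R$,

$$\lambda=\min\{\|\nabla h\|^{-2},M^+\}[\nabla J^T\nabla h-ch]_+,\qquad F=F_0\circ D.$$

Since $R$ is arbitrary, $\lambda$ and $F$ are locally Lipschitz. Finally, (8) follows from the local Lipschitz property of $F_0$ when $\|\xi-D(x)\|\le1$, and from (7) otherwise. ∎

**Proposition 2.** *At every point,*

$$\nabla h^TF\ge-ch, \tag{9}$$

$$\nabla J^TF=-\|F\|^2-c\lambda h. \tag{10}$$

*Proof.* With $y=\nabla J^T\nabla h-ch$ we have $\nabla h^TF+ch=[y]_+-y$. This is nonnegative, and it is zero when $\lambda>0$. Hence (9) holds and $\lambda\nabla h^TF=-c\lambda h$. Taking the inner product of $\nabla J=\lambda\nabla h-F$ with $F$ gives (10). ∎

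**Lemma 3.** *The flow $\Phi_s$ of (6) is defined for all $s\ge0$, and there is $\beta\in\mathcal{KL}$ with*

$$\|\Phi_s(x)\|\le\beta(\|x\|,s)\qquad\text{for all }x\in\mathbb R^n,\ s\ge0. \tag{11}$$

*Proof.* Fix $r>0$ and consider the solutions that start in $B_r$.

*They are uniformly bounded.* Take the level $\rho=\min\{0,\min_{B_r}h\}$. By (9), these solutions satisfy $h\ge\rho e^{-cs}\ge\rho$. Under Assumption 6 this suffices.

Under Assumptions 4–5, on $\Sigma_\rho\setminus B_{r^*}$ we have

$$\|F\|^2\ge\big(\|\nabla J\|-f^*\lambda\|\nabla h\|\big)^2+(1-f^{*2})\lambda^2\|\nabla h\|^2\ge(1-f^{*2})L^2\lambda^2 .$$

So $c|\rho|\lambda-\|F\|^2$ is bounded above on that set, and by continuity also on $B_{r^*}$. Let $\gamma\ge0$ be an upper bound for it on $\Sigma_\rho$. By (10), $dJ/ds\le0$ when $h\ge0$, and when $h<0$,

$$\frac{dJ}{ds}\le c\lambda|\rho|e^{-cs}-\|F\|^2\le e^{-cs}\big(c|\rho|\lambda-\|F\|^2\big)\le\gamma e^{-cs}.$$

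Thus $J\le\max_{B_r}J+\gamma/c$ and $h\ge\rho$ along all these solutions, and Assumption 5 bounds them. In both cases they exist for all $s\ge0$.

*They converge uniformly.* Let $\Omega$ be the set of all limits $y=\lim_j\Phi_{s_j}(x_j)$ with $x_j\in B_r$ and $s_j\to\infty$. It is nonempty and compact. For small $\sigma$ of either sign, $\Phi_\sigma(y)=\lim_j\Phi_{s_j+\sigma}(x_j)$ also lies in $\Omega$. Therefore, at a point where a $C^1$ function attains its maximum or minimum over $\Omega$, its derivative along $F$ is zero.

At a minimizer of $h$ on $\Omega$, (9) now gives $h\ge0$. Hence $\Omega\subset\mathcal C$.

At a maximizer $y$ of $J$ on $\Omega$, (10) then gives $F(y)=0$ and $\lambda(y)h(y)=0$. Either $\nabla J(y)=0$, or $h(y)=0$ and $\nabla J(y)=\lambda(y)\nabla h(y)$ with $\lambda(y)>0$. By Assumption 1 or 3, $y=0$. So $J\le J(0)$ on $\Omega\subset\mathcal C$, and uniqueness of the minimizer forces $\Omega=\{0\}$.

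*Construction of $\beta$.* The function $g(r,s)=\max_{x\in B_r}\|\Phi_s(x)\|$ is continuous and nondecreasing in $r$. Since $F(0)=0$, it vanishes at $r=0$. Since $\Omega=\{0\}$ for every $r$, it tends to zero as $s\to\infty$, uniformly for bounded $r$. Consequently

$$\beta(r,s)=re^{-s}+\sup_{\sigma\ge0}g(r,s+\sigma)$$

is continuous, belongs to $\mathcal{KL}$, and satisfies (11). ∎

## V. Safe Extremum Seeking for Static Maps

We return to (2)–(4) and write

$$\varepsilon=a+\omega_f,\qquad\tau=\omega_f(t-t_0),\qquad s=k\tau.$$

Define

$$N(t)=\int_{t_0}^t2u\,dt',\qquad P(t)=\int_{t_0}^t(2uu^T-I)\,dt'.$$

The $\omega_i$ are positive and distinct, so all entries of both integrands are sums of sinusoids of nonzero frequency. Hence $P=O(1)$ and

$$\|N\|\le b:=4\Big(\sum_i\omega_i^{-2}\Big)^{1/2}.$$

For $x\in B_R$, $a\le1$ and $\phi\in\{J,h\}$, Taylor's formula gives

$$\phi(x+S)=\phi(x)+a\,u^T\nabla\phi(x)+O(a^2). \tag{12}$$

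As in [12], let $\mu(x,a)$ be the mean over one dither period of

$$\big(J(x+S)M,\ J(x+S),\ h(x+S)M,\ h(x+S)\big),$$

and let $z=\xi-\mu(\hat\theta,a)$. The means of $u$ and $2uu^T$ are $0$ and $I$, so (12) yields

$$\mu(x,a)=D(x)+O(a). \tag{13}$$

The next lemma solves the filter equations up to a small remainder.

**Lemma 4** (Filter Errors). *Fix $R,\Delta,M^+>0$. Suppose that $\varepsilon\le1$, $k\le a^2$ and $\|z(t_0)\|\le\Delta$. For $\phi\in\{J,h\}$ put $p=\eta_\phi-\phi(\hat\theta)$ and $q=G_\phi-\nabla\phi(\hat\theta)$. As long as $\hat\theta$ remains in $B_R$, we have $\xi=O(1/a)$ and*

$$p(t)=e^{-\tau}p(t_0)+O(a), \tag{14}$$

$$q(t)=e^{-\tau}\Big(q(t_0)-\frac{\omega_f}{a}N(t)p(t_0)\Big)+O(\varepsilon). \tag{15}$$

*In particular,*

$$\|z(t)\|\le\Big(1+\frac{b\,\omega_f}{a}\Big)\|z(t_0)\|e^{-\tau}+O(\varepsilon). \tag{16}$$

*Proof.* By variation of constants,

$$\dot v=-\omega_fv+\omega_fO(y)\quad\Longrightarrow\quad v(t)=e^{-\tau}v(t_0)+O(y) \tag{17}$$

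for any constant $y>0$. Since $\xi(t_0)=O(1)$, applying this to (4) and then to (3) gives $\eta_\phi=O(1)$ and $G_\phi=O(1/a)$. From (7) and $k\le a^2$ we get $\dot x=\omega_fO(a)$. Thus $\phi(x(t))$ and $\nabla\phi(x(t))$ are Lipschitz in $t$, with derivatives $\omega_fO(a)$ almost everywhere.

Substituting (12) in (4) and (3), we obtain, almost everywhere,

$$\dot p=-\omega_fp+\omega_fO(a),$$

$$\dot q=-\omega_fq+\omega_f\big(\dot P\,\nabla\phi(x)-\dot Np/a\big)+\omega_fO(a).$$

The first equation gives (14). To remove the oscillating terms from the second, set

$$w=q+\omega_f\big(Np/a-P\nabla\phi(x)\big).$$

In $\dot w$ the terms containing $\dot N$ and $\dot P$ cancel, which leaves

$$\begin{aligned}\dot w&=-\omega_fq+\omega_fN\dot p/a+\omega_fO(a)\\&=-\omega_f\big(q+\omega_fNp/a\big)+\omega_fO(\varepsilon)\\&=-\omega_fw+\omega_fO(\varepsilon).\end{aligned}$$

The last step uses $\omega_fP\nabla\phi(x)=O(\varepsilon)$. Since $w(t_0)=q(t_0)$, (17) gives $w=e^{-\tau}q(t_0)+O(\varepsilon)$. Solving for $q$ and inserting (14) proves (15).

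Stacking (14)–(15) for $J$ and $h$ gives (16) with $\xi-D(x)$ in place of $z$. By (13) these two vectors differ by $O(a)$, and $(1+b\omega_f/a)a=O(\varepsilon)$. This proves (16). ∎

**Theorem 5** (Semi-Global Practical Stability). *Let Assumptions 1–3 and 7 hold, together with either 4–5 or 6, and let $\beta$ be as in Lemma 3. For each $\Delta>0$ there is $M_0>0$ such that, for all $M^+\ge M_0$ and $\nu>0$, there is $\varepsilon^*\in(0,1]$ with the following property. If*

$$a+\omega_f\le\varepsilon^*,\qquad k\le a^2,\qquad\|(\tilde\theta(t_0),z(t_0))\|\le\Delta,$$

*then the solution of (2)–(4) exists for all $t\ge t_0$ and satisfies*

$$\|\tilde\theta(t)\|\le\beta\big(\|\tilde\theta(t_0)\|,\,k\omega_f(t-t_0)\big)+\nu, \tag{18}$$

$$\|z(t)\|\le\Big(1+\frac{b\,\omega_f}{a}\Big)\|z(t_0)\|e^{-\omega_f(t-t_0)}+\nu. \tag{19}$$

*Proof.* Put $R=\beta(\Delta,0)+1$, take $M_0$ from Lemma 1, and let $\Lambda$ be a Lipschitz constant of $F$ on $B_R$. Regard $x$ as a function of $s$. As long as $x$ remains in $B_R$, (8), (13) and (16) give

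$$\frac{dx}{ds}=F(x)+d(s),\qquad\|d(s)\|\le K\big(a^{-1}e^{-s/k}+\varepsilon\big), \tag{20}$$

with $K$ independent of $a,\omega_f,k,t_0$ and the solution. The transient in (20) may be large, but its integral is small:

$$\int_0^\infty a^{-1}e^{-s/k}\,ds=k/a\le\varepsilon. \tag{21}$$

Choose, in this order,

- $r\in(0,\min\{\Delta,1\}]$ with $\beta(r,0)+r\le\nu$;
- $T>0$ with $\beta(\Delta,T)\le r/2$;
- $\varepsilon^*\in(0,1]$ such that $K(1+T)e^{\Lambda T}\varepsilon^*\le r/2$ and the remainder in (16) is at most $\nu$.

Suppose $x$ has stayed in $B_R$ on $[0,s_0]$ and $\|x(s_0)\|\le\Delta$. The exact solution from $x(s_0)$ stays in $B_{R-1}$ by (11). For $\sigma\in[0,T]$, and as long as $x$ remains in $B_R$, Gronwall's inequality and (20)–(21) give

$$\|x(s_0+\sigma)-\Phi_\sigma(x(s_0))\|\le e^{\Lambda T}\int_{s_0}^{s_0+\sigma}\|d\|\,ds\le r/2.$$

Therefore

$$\|x(s_0+\sigma)\|\le\beta(\|x(s_0)\|,\sigma)+r/2<R. \tag{22}$$

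So $x$ cannot reach the boundary of $B_R$ in this window, and $\xi$ stays bounded by Lemma 4. The solution thus exists, and (22) holds, for all $\sigma\in[0,T]$. In particular, $\|x(s_0+T)\|\le r\le\Delta$.

By induction, (22) holds for $s_0=0,T,2T,\dots$. On the first window it implies (18). On every later window it gives $\|x\|\le\beta(r,0)+r/2\le\nu$, which again implies (18). Since $x$ never leaves $B_R$, (16) holds for all time and gives (19). ∎

Safety follows from the same disturbance estimate.

**Theorem 6** (Semi-Global Practical Safety). *Under the assumptions of Theorem 5, fix $\Delta>0$ and $M^+\ge M_0$. There are $\varepsilon_0,K_0>0$ such that, whenever $a+\omega_f\le\varepsilon_0$, $k\le a^2$ and $\|(\tilde\theta(t_0),z(t_0))\|\le\Delta$,*

$$h(\theta(t))\ge h(\theta(t_0))e^{-ck\omega_f(t-t_0)}-K_0(a+\omega_f)\qquad\text{for all }t\ge t_0. \tag{23}$$

*Proof.* Let $\varepsilon_0$ be the threshold in the preceding proof for $\nu=1$. Then $x\in B_R$ and (20) hold for all $s\ge0$. With $H=\max_{B_R}\|\nabla h\|$, (9) gives

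$$\frac{d}{ds}h(x)+ch(x)\ge-H\|d\|.$$

Multiplying by $e^{cs}$, integrating, and using (20)–(21), we find

$$h(x(s))\ge h(x(0))e^{-cs}-HK(1+1/c)\,\varepsilon.$$

By (12), replacing $h(x)$ by $h(\theta)$ at the initial and current times costs only $O(a)$. ∎

**Remark 1** (Relation to the original statements). The choices $a^*=\omega_f^*=\varepsilon^*/2$ and $k^*(a)=a^2$ turn (18) into the parameter bound of [12, Theorem 5]. The choices $\delta^*=\varepsilon_0$, $a^{**}=\omega_f^{**}=\delta/2$ and $k^{**}(a)=a^2$ turn (23) into [12, Theorem 6].

The estimator bound printed in [12] is

$$\|z(t)\|\le\beta_\xi\big(\|z(t_0)\|,\omega_f(t-t_0)\big)+\nu, \tag{24}$$

with $\beta_\xi\in\mathcal{KL}$ independent of the design constants. In the setting of Theorem 5, it holds in each of the following cases.

- If $\omega_f\le a$, then (19) gives (24) with $\beta_\xi(r,\tau)=(1+b)re^{-\tau}$.
- If $\eta_J$ and $\eta_h$ are initialized at the first measurements $J(\theta(t_0))$ and $h(\theta(t_0))$, then $p(t_0)=O(a)$. The term containing $N$ in (15) is then $O(\varepsilon)$. After decreasing $\varepsilon^*$ if necessary, (24) holds with $\beta_\xi(r,\tau)=re^{-\tau}$, for any ratio $\omega_f/a$.

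## VI. Example: Peaking of the Estimator

An initial error in $\eta_J$ enters (3) multiplied by $M$, whose size is $1/a$. The resulting peak shows that the factor in (19) cannot be dropped. It occurs for all admissible maps, for instance $J(\theta)=\theta^2$ and $h(\theta)=1-\theta^2$ with $n=1$.

**Proposition 7.** *Under the standing assumptions, there are no $\beta,\beta_\xi\in\mathcal{KL}$ and $M^+,a^*,\omega_f^*>0$ with the following property: for all $a\in(0,a^*)$, all $\omega_f\in(0,\omega_f^*)$ and all sufficiently small $k>0$, the bounds (18) and (24) hold with $\nu=1$ for every solution with $\|(\tilde\theta(t_0),z(t_0))\|\le1$.*

*Proof.* Suppose such objects exist. Fix $\omega_f<\min\{\omega_f^*,1/2\}$. For each $a<\min\{a^*,1/2\}$, choose an admissible $k\le a^2$. Take $t_0=0$ and $\tilde\theta(0)=0$, and let $z(0)$ be the unit vector in the $\eta_J$ coordinate.

By (18), $x$ stays in $B_R$ with $R=\beta(1,0)+1$, so Lemma 4 applies. For $\phi=J$, (13) gives $p(0)=1+O(a)$ and $q(0)=O(a)$. At $t=\pi/\omega_1$ the first component of $N$ is $4/\omega_1$. By (13) and (15), the first component of $z$ at that time is

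$$-\frac{4\omega_f}{a\,\omega_1}\,e^{-\pi\omega_f/\omega_1}+O(1).$$

This is unbounded as $a\to0$, whereas (24) bounds it by $\beta_\xi(1,0)+1$. ∎

The peak does not affect (18) or (23), because its effect on the parameter is controlled by the integral (21).

## VII. Conclusion

Under the hypotheses of [12], SPA stability of the parameter and practical safety follow from a limit set argument, an explicit formula for the filter errors, and Gronwall's inequality. For small $a+\omega_f$ and large $M^+$, any gain $k\le a^2$ is admissible, and the safety defect is $O(a+\omega_f)$. The estimator bound requires a transient factor of order $1+\omega_f/a$. It takes its original form when $\omega_f\le a$, or when $\eta_J$ and $\eta_h$ start at the measured values.
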